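\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\phi}{\varphi}

\begin{document}

\title[Moderate deviations at the edge]{An elementary proof of moderate deviations at the edge for Wigner matrices with four Gaussian moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\small {\bf Abstract:}
We give an elementary proof of the moderate deviation principles of D\"oring and Eichelsbacher for the eigenvalue counting function and for single eigenvalues near the edge of the spectrum. It applies to Wigner matrices whose entries match the GUE or GOE to order four off the diagonal and order two on it, and have a bounded moment of some order greater than four. One linear differential equation replaces Gustavsson's asymptotics. One Lindeberg exchange, for a test function with deterministically bounded derivatives, replaces the Four Moment Theorem. We centre by the semicircle law. The explicit centrings of the original statements are valid only in part of the stated range, which we determine exactly.}
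\end{quote}

\section{Introduction}

In \cite{DE}, D\"oring and Eichelsbacher obtained moderate deviation principles (MDP) near the spectral edge for Wigner matrices with four Gaussian moments. These refine the central limit theorems of Gustavsson \cite{Gu} and complement the bulk results of \cite{DV,DEbulk}. The purpose of this note is to prove them from textbook facts.

A {\it Wigner Hermitian matrix} is a random Hermitian matrix $M_n=(Z_{jk})_{1\le j,k\le n}$ whose entries on and above the diagonal are independent, with mean zero and variance one. If they are standard complex Gaussians above the diagonal and standard real Gaussians on it, we have the Gaussian Unitary Ensemble (GUE) and write $M_n'=(Z'_{jk})$. Two random variables {\it match to order $\ell$} if the mixed moments of their real and imaginary parts agree up to total degree $\ell$. Our hypothesis is the following.

\smallskip
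\noindent{\bf Condition (M).} {\it $Z_{jk}$ and $Z'_{jk}$ match to order $4$ for $j<k$ and to order $2$ for $j=k$, and $\sup_{n,j,k}\E|Z_{jk}|^{C_0}<\infty$ for some $C_0>4$.}
\smallskip

\noindent In \cite{DE} the exponent $C_0$ has to be sufficiently large. Put $W_n=M_n/\sqrt n$ and $W_n'=M_n'/\sqrt n$. For a Hermitian matrix $H$ with eigenvalues $\lambda_1(H)\le\dots\le\lambda_n(H)$, the {\it eigenvalue counting function} is
$$
N_y(H):=|\{j:\lambda_j(H)\ge y\}|.
$$
Its first order behaviour for $H=W_n$ is $ng(y)$, where
$$
g(y):=\int_y^\infty\varrho_{sc}(x)\,dx,\qquad \varrho_{sc}(x):=\frac1{2\pi}\sqrt{(4-x^2)_+}\,.
$$
We study $N_{y_n}(W_n)$ when $y_n\to2^-$ and $n(2-y_n)^{3/2}\to\infty$, and $\lambda_{n-i}(W_n)$ when $i\to\infty$ and $i/n\to0$. The main result, Theorem \ref{universal}, gives the MDP for both under Condition (M).

The proof in \cite{DE} quotes two substantial results. The first is Gustavsson's computation of the mean and variance of $N_y(W_n')$, which rests on uniform asymptotics for Hermite polynomials through the Airy region. The second is the Four Moment Theorem of Tao and Vu \cite{TV1,TV2}, whose proof needs a local semicircle law, delocalization of eigenvectors and a lower bound on eigenvalue gaps for non-Gaussian matrices. We use neither. In Section 2 we read off the mean and variance from one differential equation, without entering the Airy region. In Section 4 we use that $N_y(H)$ jumps only where $(H-y)^{-1}$ blows up. Multiplying the indicator of $\{N_y\in S\}$ by a cutoff in the entries of $(H-y)^{-1}$ therefore gives a smooth function of $H$, to which Lindeberg's argument applies directly. No spectral estimate for a non-Gaussian matrix is needed.

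What we do quote are the determinantal structure and the unitary invariance of the GUE, the G\"artner--Ellis theorem and, for real matrices only (Section 6), the interlacing identity of Forrester and Rains.

One correction to the statements is necessary. In \cite{DE} the centring $ng(y_n)$ is replaced by its leading term $\frac2{3\pi}n(2-y_n)^{3/2}$, and similarly for $\lambda_{n-i}$. This is harmless for $2-y_n=O(n^{-2/5})$ and for $i=O(n^{2/5})$, but for $i=\lfloor\sqrt n\rfloor$ it makes the assertion false, even for the GUE. We prove the MDP in the whole range with the semicircle centring. In Section 5 we deduce the original form in every case in which it is true.

\section{Global moderate deviations at the edge for the GUE}

Real random variables $Y_n$ satisfy the MDP with speed $a_n^2\to\infty$ and rate function $x^2/2$ if, for all closed $F\subset\R$ and all open $O\subset\R$,
$$
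\limsup_{n\to\infty}\frac{\log P(Y_n\in F)}{a_n^2}\le-\inf_{x\in F}\frac{x^2}2,\qquad
\liminf_{n\to\infty}\frac{\log P(Y_n\in O)}{a_n^2}\ge-\inf_{x\in O}\frac{x^2}2 .
$$
Below, ``the MDP'' always refers to this speed and rate function. By the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} it follows from
\begin{equation}\label{GE}
\lim_{n\to\infty}a_n^{-2}\log\E\exp(\xi a_n^2Y_n)=\xi^2/2\qquad\text{for all }\xi\in\R .
\end{equation}
We write $b_n\ll c_n$ for $b_n/c_n\to0$. Constants $C$ and constants implied by $O(\cdot)$ do not depend on $n$ or on the position in the spectrum.

For determinantal point processes, \eqref{GE} is derived in \cite{DEbulk} from a representation by Bernoulli variables; see \cite{Zh} for an application to other unitary ensembles. We keep this short step. The work lies in the mean and the variance.

We recall the classical formulas from \cite[Section 3.2]{AGZ}. Let $H_k$ be the monic Hermite polynomials for the weight $e^{-x^2/2}$, and let $\psi_k(x)=(\sqrt{2\pi}\,k!)^{-1/2}H_k(x)e^{-x^2/4}$. Then $\psi_n'=\sqrt n\,\psi_{n-1}-\frac x2\psi_n$ and $\psi_{n-1}'=\frac x2\psi_{n-1}-\sqrt n\,\psi_n$. Hence the functions
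$$
A(y):=\frac{n^{1/4}}{\sqrt2}(\psi_n-\psi_{n-1})(\sqrt n\,y),\qquad
B(y):=\frac{n^{1/4}}{\sqrt2}(\psi_n+\psi_{n-1})(\sqrt n\,y)
$$
satisfy
\begin{equation}\label{AB}
A'=n(1-y/2)B,\qquad B'=-n(1+y/2)A .
\end{equation}
With $l=\lfloor n/2\rfloor$, Stirling's formula gives
\begin{equation}\label{zero}
A(0)^2+B(0)^2=\sqrt{\frac n{2\pi}}\binom{2l}l4^{-l}=\frac1\pi+O\Big(\frac1n\Big).
\end{equation}
The eigenvalues of $W_n'$ form a determinantal process whose kernel is the rank $n$ projection
$$
K(u,v)=\frac{A(u)B(v)-B(u)A(v)}{u-v}.
$$
In particular, their mean density is $K(u,u)=\int_\R K(u,v)^2\,dv$, and
\begin{equation}\label{varK}
\V\big(N_y(W_n')\big)=\int_y^\infty\!\int_{-\infty}^yK(u,v)^2\,du\,dv .
\end{equation}
Moreover, $N_y(W_n')$ has the law of a sum of $n$ independent Bernoulli variables \cite[Theorem 7]{HKPV}.

We substitute $y=2\cos\theta$ with $0<\theta<\pi$, and define
\begin{align*}
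w(\theta)&:=\sqrt{\pi\cot(\theta/2)}\,A(2\cos\theta)+\ii\sqrt{\pi\tan(\theta/2)}\,B(2\cos\theta),\\
\phi(\theta)&:=\pi ng(2\cos\theta)=n(\theta-\sin\theta\cos\theta).
\end{align*}
Then $\phi'=2n\sin^2\theta$, and \eqref{AB} becomes
\begin{equation}\label{ode}
w'=\ii\phi'w-\frac{\bar w}{2\sin\theta}.
\end{equation}
In the new variable the kernel is $L(\alpha,\beta):=2\sqrt{\sin\alpha\sin\beta}\,K(2\cos\alpha,2\cos\beta)$. The addition formulas, together with \eqref{ode} on the diagonal, give
\begin{equation}\label{L}
L(\alpha,\beta)=\frac1{2\pi}\bigg(\frac{\Im\big(w(\alpha)\bar w(\beta)\big)}{\sin\frac{\alpha-\beta}2}-\frac{\Im\big(w(\alpha)w(\beta)\big)}{\sin\frac{\alpha+\beta}2}\bigg),
\qquad L(\theta,\theta)=\frac{\phi'|w|^2}\pi .
\end{equation}
Let $\theta_0\in(0,\pi/2]$ be given by $n\sin^3\theta_0=1$. The only asymptotic information we need is the following Liouville--Green (WKB) approximation.

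\begin{lemma}\label{wkb}
There is a real number $\omega_n$ such that, uniformly for $\theta\in[\theta_0,\pi-\theta_0]$,
$$
w(\theta)=e^{\ii(\phi(\theta)+\omega_n)}+O\Big(\frac1{n\sin^3\theta}\Big).
$$
\end{lemma}

\begin{proof}
Put $\varepsilon:=1/(8n\sin^3\theta)\le1/8$ and $\zeta:=w+\ii\varepsilon\bar w$, so that $|w|\le2|\zeta|$. Since $2\varepsilon\phi'=1/(2\sin\theta)$, equation \eqref{ode} yields
$$
\big|(e^{-\ii\phi}\zeta)'\big|=\Big|\varepsilon'\bar w-\frac{\varepsilon w}{2\sin\theta}\Big|\le\frac{C|\zeta|}{n\sin^4\theta}.
$$
The integral of $1/(n\sin^4)$ between $\pi/2$ and $\theta$ is $O(\varepsilon(\theta))$, and $|\zeta(\pi/2)|=1+O(1/n)$ by \eqref{zero}. So $\zeta$ is bounded by Gronwall's inequality, and $e^{-\ii\phi}\zeta$ differs by $O(\varepsilon)$ from its value at $\pi/2$. Finally, $w=\zeta+O(\varepsilon)$.
\end{proof}

The first estimate of the next lemma is due to G\"otze and Tikhomirov \cite{GT}, who also argued from a differential equation. The second, with error $o(\log m_n)$, is due to Gustavsson \cite{Gu}. A WKB calculation of number variances for free fermions appears in \cite{SLMS}.

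\begin{lemma}\label{moments}
Uniformly in $y\in\R$,
\begin{equation}\label{mean}
\E N_y(W_n')=ng(y)+O(1).
\end{equation}
If $y_n\to2^-$ and $m_n:=n(2-y_n)^{3/2}\to\infty$, then
\begin{equation}\label{var}
\V\big(N_{y_n}(W_n')\big)=\frac1{2\pi^2}\log m_n+O(1).
\end{equation}
\end{lemma}

\begin{proof}
{\it The mean.} By \eqref{ode}, $(|w|^2)'=-\Re(w^2)/\sin\theta$ and $(\Im w^2)'=2\phi'\Re(w^2)$. Therefore
$$
\phi\,(|w|^2)'=-h\,(\Im w^2)',\qquad h(\theta):=\frac{\theta-\sin\theta\cos\theta}{4\sin^3\theta}.
$$
The function $h$ is smooth on $[0,\pi/2]$ and does not depend on $n$. On $[\theta_0,\pi/2]$, Lemma \ref{wkb} gives $w=O(1)$ and $\phi|w|^2=\phi+O(1)$. For $\theta$ in this interval we integrate by parts twice:
$$
\int_\theta^{\pi/2}\phi'|w|^2=\Big[\phi|w|^2+h\Im w^2\Big]_\theta^{\pi/2}-\int_\theta^{\pi/2}h'\Im w^2=\frac{\pi n}2-\phi(\theta)+O(1).
$$
By \eqref{L} and the symmetry of the GUE, the left side is $\pi(n/2-\E N_{2\cos\theta}(W_n'))$. This proves \eqref{mean} for $0\le y\le2\cos\theta_0$. Both $\E N_y(W_n')$ and $ng(y)$ are thus $O(1)$ at $y=2\cos\theta_0$, and by monotonicity they are $O(1)$ for all larger $y$. Negative $y$ follow by symmetry.

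{\it The variance.} Write $y_n=2\cos\theta$ and $\delta:=1/(n\theta^2)$. Then $\theta\to0$ and $\theta/\delta\sim m_n\to\infty$, so $\theta_0\le\theta/2$ for large $n$. By \eqref{mean}, the set
$$
\{u:|u|\ge2\cos\theta_0\}\cup[2\cos(\theta+\delta),y_n]
$$
contains $O(1)$ eigenvalues on average. Since $\int K(u,v)^2dv=K(u,u)$, removing this set from both variables changes \eqref{varK} by $O(1)$. Hence
$$
\V\big(N_{y_n}(W_n')\big)=\int_{\theta_0}^\theta\int_{\theta+\delta}^{\pi-\theta_0}L(\alpha,\beta)^2\,d\alpha\,d\beta+O(1).
$$
Here $|L|\le C/(\alpha-\beta)$, because $w$ is bounded and $\sin\frac{\alpha+\beta}2\ge\sin\frac{\alpha-\beta}2\ge\frac{\alpha-\beta}\pi$. Outside the rectangle $R:=\{\theta+\delta\le\alpha\le2\theta,\ \theta/2\le\beta\le\theta\}$ we have $\alpha-\beta\ge\theta/2$, so that part contributes at most $C\theta\int_{\theta/2}^\infty t^{-2}dt=O(1)$. On $R$ the error in Lemma \ref{wkb} is $O(\delta/\theta)$ and $\alpha-\beta\ge\delta$. Thus \eqref{L} gives
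$$
L(\alpha,\beta)=\frac{\sin(\phi(\alpha)-\phi(\beta))}{\pi(\alpha-\beta)}+O\Big(\frac1\theta\Big).
$$
After squaring, the error is $O(\theta^{-1}(\alpha-\beta)^{-1})$, which has a bounded integral over $R$. Therefore
$$
\V\big(N_{y_n}(W_n')\big)=\frac1{2\pi^2}\iint_R\frac{1-\cos(2\phi(\alpha)-2\phi(\beta))}{(\alpha-\beta)^2}\,d\alpha\,d\beta+O(1).
$$
The integral of $(\alpha-\beta)^{-2}$ over $R$ is $\log(1+\frac\theta{2\delta})-\log\frac32=\log m_n+O(1)$. For the cosine term, note that $1/(\phi'(\alpha)(\alpha-\beta)^2)$ decreases in $\alpha$. By the second mean value theorem the $\alpha$-integral is $O(\delta/(\theta+\delta-\beta)^2)$, and this has a bounded integral over $\beta\le\theta$.
\end{proof}

We call $(y_n,a_n)$ {\it admissible} if $y_n\to2^-$, $m_n=n(2-y_n)^{3/2}\to\infty$ and $1\ll a_n\ll\sqrt{\log m_n}$. We put
\begin{equation}\label{Zn}
Z_n(H):=\frac{N_{y_n}(H)-ng(y_n)}{a_n\sigma_n},\qquad\sigma_n^2:=\frac1{2\pi^2}\log m_n .
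\end{equation}

\begin{theorem}\label{globalGUE}
For admissible $(y_n,a_n)$, the sequence $Z_n(W_n')$ satisfies the MDP. The same holds if $ng(y_n)$ and $\sigma_n^2$ are replaced by the mean and the variance of $N_{y_n}(W_n')$.
\end{theorem}

\begin{proof}
The second derivative of $t\mapsto\log(1-p+pe^t)$ is $p(1-p)e^{O(|t|)}$, uniformly in $p\in[0,1]$. Summing over the Bernoulli variables that represent $N=N_{y_n}(W_n')$, we get
$$
\log\E e^{t(N-\E N)}=\tfrac12t^2\,\V(N)\,e^{O(|t|)} .
$$
Take $t=\xi a_n/\sigma_n$ for the first assertion and $t=\xi a_n/\sqrt{\V(N)}$ for the second. By Lemma \ref{moments}, in both cases $t\to0$ and \eqref{GE} holds.
\end{proof}

\section{Local moderate deviations at the edge for the GUE}

As in \cite{Gu,DE}, we pass to single eigenvalues through the equivalence
\begin{equation}\label{dual}
\lambda_{n-i}(H)\ge y\quad\Longleftrightarrow\quad N_y(H)>i .
\end{equation}
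For $i=i(n)$ we call $(i,a_n)$ {\it admissible} if $i\to\infty$, $i/n\to0$ and $1\ll a_n\ll\sqrt{\log i}$. The {\it classical location} $\gamma_n$ of $\lambda_{n-i}$ is defined by $ng(\gamma_n)=i$. We put
\begin{equation}\label{Xn}
X_n(H):=\frac{\lambda_{n-i}(H)-\gamma_n}{a_ns_n},\qquad s_n^2:=\frac{\log i}{(3\pi)^{2/3}\,2^{1/3}\,i^{2/3}\,n^{4/3}} .
\end{equation}
As $d\downarrow0$,
\begin{equation}\label{taylor}
\varrho_{sc}(2-d)=\frac{\sqrt d}\pi\Big(1-\frac d8+O(d^2)\Big),\qquad
g(2-d)=\frac{2d^{3/2}}{3\pi}\Big(1-\frac{3d}{40}+O(d^2)\Big).
\end{equation}
Consequently $2-\gamma_n\sim(\frac{3\pi i}{2n})^{2/3}$ and $n\varrho_{sc}(\gamma_n)s_n\sim(\frac1{2\pi^2}\log i)^{1/2}$.

\begin{theorem}\label{localGUE}
For admissible $(i,a_n)$, the sequence $X_n(W_n')$ satisfies the MDP.
\end{theorem}

\begin{proof}
We omit the argument $W_n'$. Fix $x\ne0$ and let $y_n:=\gamma_n+xa_ns_n$. Since $a_ns_n/(2-\gamma_n)=O(a_n\sqrt{\log i}/i)\to0$, we have $2-y_n\sim2-\gamma_n$ and $m_n\sim3\pi i/2$. So $(y_n,a_n)$ is admissible, and
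$$
x_n:=\frac{i-ng(y_n)}{a_n\sigma_n}=\frac n{a_n\sigma_n}\int_{\gamma_n}^{y_n}\varrho_{sc}(t)\,dt\longrightarrow x .
$$
By \eqref{dual}, the events $\{X_n\ge x\}$ and $\{Z_n>x_n\}$ coincide. Theorem \ref{globalGUE} therefore shows that $a_n^{-2}\log P(X_n\ge x)$ for $x>0$, and $a_n^{-2}\log P(X_n<x)$ for $x<0$, converge to $-x^2/2$.

These limits imply the MDP. The upper bound is trivial for a closed set containing $0$. Any other closed set $F$ lies in $(-\infty,-b)\cup[b,\infty)$ for all $0<b<\operatorname{dist}(0,F)$, which gives the upper bound for $F$. For $0<b<c$, subtracting two tails shows that $[b,c)$ and $[-c,-b)$ both have probability $\exp(-a_n^2(b^2/2+o(1)))$. An open set contains such intervals arbitrarily close to each of its points, which gives the lower bound.
\end{proof}

\section{Universal global and local moderate deviations near the edge}

Both MDPs are carried over to Wigner matrices by one comparison in total variation.

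\begin{theorem}\label{comparison}
Under Condition {\rm(M)} there are constants $c,C>0$ such that, for all $n$, all $y\in\R$ and all $S\subset\{0,\dots,n\}$,
$$
\big|P(N_y(W_n)\in S)-P(N_y(W_n')\in S)\big|\le Cn^{-c}.
$$
\end{theorem}

The proof uses Lindeberg's exchange of one entry at a time, which Chatterjee \cite{Ch} brought to Wigner matrices. The role of four moments, and the idea of building a truncation into the test function, are due to Tao and Vu \cite{TV1}. Expanding the resolvent instead of the eigenvalues is the Green function comparison of Erd\H os, Yau and Yin \cite{EYY}; see also \cite{TV3} for the determinant. The arguments of \cite{TV1,EYY,TV3} rely on local laws for the non-Gaussian matrices met during the exchange. Here the resolvent is taken at the real point $y$ itself, and a single cutoff both removes the jumps of $N_y$ and bounds the derivatives. The cost of the cutoff has to be estimated only for the GUE. The following crude bound suffices; sharp estimates for the norm of the inverse can be found in \cite{APSSS}.

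\begin{lemma}\label{resolvent}
For $n\ge2$, $y\in\R$ and $1\le T\le n$,
$$
P\Big(\max_{a,b}\big|\big((W_n'-y)^{-1}\big)_{ab}\big|>T\Big)\le\frac{C\log^2n}T .
$$
\end{lemma}

\begin{proof}
Write $W_n'=W^\circ+\tau\,\mathrm{Id}$ with $\tau=\frac1n\operatorname{Tr}W_n'$. Then $\tau$ is a centred Gaussian variable of variance $n^{-2}$, independent of $W^\circ$, and its density $f$ satisfies $f\le\sqrt2\,f*f$. Let $\nu$ and $\nu^\circ$ be the expected eigenvalue counting measures of $W_n'$ and $W^\circ$. By \eqref{mean}, $\nu$ gives mass $O(1)$ to every interval of length $1/n$. Hence the density of $\nu$ is
$$
\nu^\circ*f\le\sqrt2\,\nu^\circ*f*f=\sqrt2\,\nu*f\le Cn .
$$
In particular, with probability $1-O(1/n)$ no eigenvalue lies within $n^{-2}$ of $y$. By unitary invariance, each unit eigenvector $u_j$ is uniformly distributed on the sphere, up to a phase. So $\max_{j,a}|u_j(a)|^2\le C(\log n)/n$ with probability $1-O(1/n)$. When both events occur, the spectral decomposition bounds every entry of $(W_n'-y)^{-1}$ by
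$$
\frac{C\log n}n\sum_{j:\,|\lambda_j-y|\ge n^{-2}}\frac1{|\lambda_j-y|}.
$$
The sum has expectation at most $n+Cn\int_{n^{-2}}^1dt/t=O(n\log n)$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{comparison}]
We may assume $n\ge2$ and $C_0=4+\kappa$ with $0<\kappa\le1$. Fix an integer $r\ge32/\kappa$ and put $\Lambda:=n^{1/r}$. Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For a Hermitian matrix $H$ of which $y$ is not an eigenvalue, define
$$
G:=(H-y)^{-1},\qquad Q(H):=\sum_{a,b=1}^n|\Lambda^{-2}G_{ab}|^{2r},\qquad
\Phi(H):=\chi(Q(H))\,1_{\{N_y(H)\in S\}} .
$$
If $y$ is an eigenvalue of $H$, put $\Phi(H):=0$. As one approaches such a matrix, $Q\to\infty$, so $\Phi$ vanishes in a neighbourhood of it. Near any other matrix $N_y$ is constant. Thus $\Phi$ is smooth on the whole space of Hermitian matrices.

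{\it Derivatives of $\Phi$.} Let $\partial$ be the derivative in the direction of a Hermitian matrix $D$ with at most two nonzero entries, each of modulus $1$. We claim that, for every $H$,
\begin{equation}\label{der}
|\partial^\ell\Phi(H)|\le C\Lambda^{3\ell},\qquad1\le\ell\le5 .
\end{equation}
Only matrices with $Q(H)\le2$ need to be considered. For these, $x_{ab}:=\Lambda^{-2}G_{ab}$ satisfies $|x_{ab}|\le2$. From $\partial^\ell G=(-1)^\ell\ell!\,(GD)^\ell G$ we then get $|\partial^\ell x_{ab}|\le C\Lambda^{2\ell}$. When $x_{ab}^r\bar x_{ab}^r$ is differentiated $\ell$ times, at least $2r-\ell$ factors in each term remain untouched. By H\"older's inequality,
$$
|\partial^\ell Q|\le C\Lambda^{2\ell}\sum_{a,b}|x_{ab}|^{2r-\ell}\le C\Lambda^{2\ell}\,(n^2)^{\ell/(2r)}\,Q^{1-\ell/(2r)}\le C\Lambda^{3\ell}.
$$
The chain rule gives \eqref{der}.

{\it The exchange.} Take $M_n$ and $M_n'$ independent, and replace the entries $Z_{jk}$, $j\le k$, by $Z'_{jk}$ one at a time, keeping the matrix Hermitian. At a step with $j<k$, condition on the other entries and regard $\Phi$ as a function of the value $z$ of the unnormalized entry. Expand it at $z=0$ to order four in $(\Re z,\Im z)$. The Taylor polynomial has the same expectation for $z=Z_{jk}$ and for $z=Z'_{jk}$. By \eqref{der} with $\ell=4,5$, the remainder is at most
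$$
C\min(t^4,t^5)\le Ct^{4+\kappa},\qquad t:=\Lambda^3|z|/\sqrt n .
$$
At a step with $j=k$, expand to order two; the remainder is at most $Ct^3$. Summing over all steps and using $\Lambda^{16}\le n^{\kappa/2}$, we obtain
$$
|\E\Phi(W_n)-\E\Phi(W_n')|\le C\Lambda^{15}n^{-\kappa/2}+C\Lambda^9n^{-1/2}\le C/\Lambda .
$$

{\it Removing the cutoff.} If $\max_{a,b}|G_{ab}|\le\Lambda$, then $Q\le n^2\Lambda^{-2r}=1$ and $\chi(Q)=1$. Lemma \ref{resolvent} with $T=\Lambda$ now gives
$$
P(N_y(W_n)\in S)\ge\E\Phi(W_n)\ge\E\Phi(W_n')-\frac C\Lambda\ge P(N_y(W_n')\in S)-\frac{C\log^2n}\Lambda .
$$
The same inequality for the complement of $S$ is the reverse bound. The theorem follows with $c=1/(2r)$.
\end{proof}

We arrive at the main result.

\begin{theorem}\label{universal}
Let $M_n$ be Wigner Hermitian matrices obeying Condition {\rm(M)}.
\begin{enumerate}
\item If $y_n\to2^-$, $m_n=n(2-y_n)^{3/2}\to\infty$ and $1\ll a_n\ll\sqrt{\log m_n}$, then
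$$
Z_n(W_n)=\frac{N_{y_n}(W_n)-ng(y_n)}{a_n\sqrt{\frac1{2\pi^2}\log m_n}}
$$
satisfies the MDP with speed $a_n^2$ and rate function $x^2/2$.
\item If $i\to\infty$, $i/n\to0$ and $1\ll a_n\ll\sqrt{\log i}$, then so does
$$
X_n(W_n)=\frac{\lambda_{n-i}(W_n)-\gamma_n}{a_ns_n},
$$
where $ng(\gamma_n)=i$ and $s_n$ is given by \eqref{Xn}.
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases $a_n^2\ll\log n$, so $n^{-c}\ll e^{-ba_n^2}$ for every $b>0$. The error in Theorem \ref{comparison} therefore affects neither bound of the MDP, and (1) follows from Theorem \ref{globalGUE}. The proof of Theorem \ref{localGUE} used only the MDP for $Z_n$, so (1) implies (2).
\end{proof}

A central limit theorem with the centring $\gamma_n$ is known without moment matching, for entries with subexponential tails and $1\ll i\le n^\delta$, $\delta<1$ \cite[Theorem 1.6]{Bo}. Its proof uses eigenvalue rigidity and Dyson Brownian motion.

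\section{Universal moderate deviations with numerics}

Theorems 5.1 and 4.2 of \cite{DE}, and their GUE cases, are stated for
$$
\widetilde Z_n:=\frac{N_{y_n}(W_n)-\frac2{3\pi}n(2-y_n)^{3/2}}{a_n\sigma_n},\qquad
\widetilde X_n:=\frac{\lambda_{n-i}(W_n)-\big(2-(\frac{3\pi i}{2n})^{2/3}\big)}{a_ns_n}.
$$
They rely on the formula $\E N_{y_n}(W_n')=\frac2{3\pi}n(2-y_n)^{3/2}+O(1)$, quoted there from \cite{Gu}. By \eqref{mean} and \eqref{taylor}, this formula holds only when $n(2-y_n)^{5/2}$ stays bounded. The exact range of validity of the two MDPs is as follows.

\begin{theorem}\label{numerics}
Assume Condition {\rm(M)}. For admissible $(y_n,a_n)$, the sequence $\widetilde Z_n$ satisfies the MDP if and only if
\begin{equation}\label{rangeZ}
n(2-y_n)^{5/2}\ll a_n\sqrt{\log m_n}.
\end{equation}
For admissible $(i,a_n)$, the sequence $\widetilde X_n$ satisfies the MDP if and only if
\begin{equation}\label{rangeX}
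i^{5/3}n^{-2/3}\ll a_n\sqrt{\log i}.
\end{equation}
\end{theorem}

\begin{proof}
Put $d_n:=(\frac{3\pi i}{2n})^{2/3}$. Inverting \eqref{taylor} gives $2-\gamma_n=d_n+d_n^2/20+O(d_n^3)$. The differences between the two versions are deterministic, and by \eqref{taylor} they satisfy
$$
Z_n(W_n)-\widetilde Z_n\sim\frac{n(2-y_n)^{5/2}}{20\pi a_n\sigma_n},\qquad
X_n(W_n)-\widetilde X_n\sim\frac{d_n^2}{20a_ns_n}.
$$
They tend to zero exactly under \eqref{rangeZ} and \eqref{rangeX}, respectively. A deterministic shift that tends to zero preserves the MDP. Conversely, the MDP implies convergence to zero in probability, so a deterministic difference between two sequences satisfying it must tend to zero. Now apply Theorem \ref{universal}.
\end{proof}

The conditions hold for every admissible $a_n$ if $2-y_n=O(n^{-2/5})$, respectively $i=O(n^{2/5})$. They fail for every admissible $a_n$ if $y_n=2-n^{-1/3}$, respectively $i=\lfloor\sqrt n\rfloor$. In these two examples $\widetilde Z_n$ and $\widetilde X_n$ tend to $-\infty$ in probability.

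\section{Real symmetric ensembles}

A matrix from the Gaussian Orthogonal Ensemble (GOE) is real symmetric, with independent centred Gaussian entries of variance $1$ above the diagonal and variance $2$ on it. Following \cite{OR,DEbulk,DE}, we reduce this case to the GUE by the following identity.

\begin{theorem}[Forrester and Rains \cite{FR}]\label{FR}
List the $2n+1$ eigenvalues of two independent GOE matrices of sizes $n$ and $n+1$ in increasing order. The $n$ points in even position have the joint law of the eigenvalues of $M_n'$.
\end{theorem}

\begin{theorem}\label{real}
Let $M_n$ be real symmetric matrices with independent entries on and above the diagonal, obeying Condition {\rm(M)} with the GOE in place of the GUE. Then Theorems \ref{universal} and \ref{numerics} hold with each of $Z_n$, $X_n$, $\widetilde Z_n$, $\widetilde X_n$ divided by $\sqrt2$.
\end{theorem}

\begin{proof}
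Let $W_n^{\R}$ be a GOE matrix of size $n$ divided by $\sqrt n$. Deleting the last row and column of the larger matrix in Theorem \ref{FR} lowers its number of eigenvalues in $[\sqrt n\,y,\infty)$ by $0$ or $1$, by Cauchy's interlacing theorem. So there is a coupling with
$$
|2N_y(W_n')-N^{(1)}-N^{(2)}|\le1,
$$
where $N^{(1)}$ and $N^{(2)}$ are independent copies of $N_y(W_n^{\R})$. Hence \eqref{mean} holds for the GOE, and
$$
2\log\E e^{t(N_y(W_n^{\R})-ng(y))}=\log\E e^{2t(N_y(W_n')-ng(y))}+O(|t|).
$$
For $y=y_n$ and $t=\xi a_n/(\sqrt2\sigma_n)$, the right side is $(\xi^2+o(1))a_n^2$ by the proof of Theorem \ref{globalGUE}. This is \eqref{GE} for $Z_n(W_n^{\R})/\sqrt2$.

The proof of Lemma \ref{resolvent} applies to the GOE, with $\tau$ of variance $2n^{-2}$ and eigenvectors uniform on the real sphere. The proof of Theorem \ref{comparison} then applies on the space of real symmetric matrices, and gives the MDP for $Z_n(W_n)/\sqrt2$. The remaining assertions follow from the proofs of Theorems \ref{localGUE} and \ref{numerics}, with $\sigma_n$ and $s_n$ both multiplied by $\sqrt2$.
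\end{proof}

\end{document}
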